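# Half the Neighbors, Less Than Half the Signal: A Universal Accuracy Law for the Newest Nodes of a Temporal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chronologically split graph, the test nodes have no future neighbors. We determine how much accuracy this costs in a Temporal Stochastic Block Model (TSBM) with growing degrees. One might expect the answer to depend on how connectivity decays with time. It does not: the Bayes accuracy on the newest nodes is given by one scalar equation involving only the static block model. The error is controlled by the largest share of the signal carried by a single time lag, and the decay profile need not be smooth, monotone or light-tailed. A second law of the same form gives the best accuracy of message passing. Near the two-class detection threshold, the newest nodes receive signal $\varepsilon^{3/2}/\sqrt3$ where other nodes receive $\varepsilon$. Requiring time-invariant non-backtracking messages doubles the threshold. At bounded degree, exact universality fails.

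## 1 Introduction

Node classifiers are often trained on the older part of a graph and applied to its newest part. The IMPaCT paper (Anonymous) reports that on ogbn-mag this costs several points of accuracy relative to a random split. It models connectivity by a function $g$ of the time difference, introduces the TSBM, and modifies message passing so that old and new nodes have similar representations.

Some of the loss cannot be repaired. A newest node lacks half of its neighbors. Its recent neighbors lack some of theirs, and the deficit spreads into the past along $g$. This raises a question:

*What is the best possible accuracy on the newest nodes, and which decay profiles $g$ are best for them?*

At a fixed total signal strength, and with fine timestamps, all profiles turn out to be equally good. Table 1 gives an instance. Its entries are the same for exponential decay, power-law decay and a seasonal profile with gaps.

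**Table 1:** Our formulas, rounded, for two balanced classes at signal strength $\lambda=2$, with fine timestamps, vanishing feature strength and no labels as inputs.

| Test nodes | Classifier | Signal from the graph | Accuracy |
|---|---|---|---|
| Random | Bayes-optimal | 1.24 | 87% |
| Newest | Bayes-optimal | 0.46 | 75% |
| Newest | Best with invariant non-backtracking messages | 0 | 50% |

**Contributions.** (a) We give a formula for the Bayes accuracy on the newest nodes that holds for every decay profile, including across discontinuous phase transitions. (b) We give the corresponding formula for local classifiers. (c) We compute the exact cost of layerwise invariance. (d) We derive the critical behavior and show that growing degrees are needed.

## 2 Related Work

### 2.1 Graph Neural Networks

IMPaCT aligns moments by reweighting neighbors (PMP) or discarding newer ones (MMP). It and STAMP (Park et al.) bound a Wasserstein distance between training and test representations. Such bounds do not identify the best attainable accuracy. Optimal message passing on static graphs is studied by Mossel & Xu (2016), Baranwal et al. (2023) and Baranwal (2026).

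### 2.2 Limits of Inference in Block Models

The static formula is due to Deshpande et al. (2017), Barbier et al. (2018) and Lelarge & Miolane (2019). Barbier et al. also show that suitable spatially coupled chains have the static free energy.

The closest general results allow blockwise signal strengths (Behne & Reeves, 2022; Guionnet et al., 2022). With $T$ timestamps they give a $T$-dimensional variational problem that contains all of $g$. We determine the quantity at the last timestamp and show that $g$ drops out. To our knowledge this is new, even for Gaussian rank-one observations.

### 2.3 Prior Studies

Linear boundary laws that ignore the kernel are classical: the theorem of Sparre Andersen (1954) and the $\sqrt\epsilon$ law of radiative transfer (Frisch & Frisch, 1975). Our formula reduces to them at weak signal. It is also analogous to the relation between filtering and smoothing (Duncan, 1970; Guo et al., 2005). Lipowsky (1982) found continuous surface behavior at discontinuous bulk transitions in Landau theory.

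We use the cavity method (Aizenman et al., 2003) and the Hamilton–Jacobi approach of Mourrat (2021). The summation in Appendix A.5 is a half-line relative of the potential identity of Kudekar et al. (2015).

## 3 Method Explanation

### 3.1 Motivation: Counting Information in Order of Arrival

Consider the total information in a long temporal graph. Almost all nodes are far from both ends, so the information per node should be that of the static model. Now count the same total by adding nodes in order of arrival. Every node is a newest node when it is added. Equating the two counts determines the signal at the newest nodes without solving for any other age.

### 3.2 Problem Setting

Nodes have ages $t\in\{0,\dots,T-1\}$, with $0$ the newest. Each cohort $V_t$ has $n$ nodes.

*Assumption 1.* Labels $y_u$ are i.i.d. from a finitely supported law $P_Y$ on $\mathbb R^r$ with mean $0$ and covariance $I$. The law is invariant under a group of orthogonal matrices that acts irreducibly.

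*Assumption 2.* Features are $X_u=\sqrt h\,y_u+Z_u$, with $h>0$ and independent standard Gaussian $Z_u$.

*Assumption 3.* Given the labels, nodes at lag $\Delta=|t_u-t_v|$ are joined independently with probability
$$\frac{d_\Delta}{n}\,(1+\theta_\Delta\,y_u\cdot y_v),\qquad d_\Delta\theta_\Delta^2=\lambda g(\Delta),$$
where $\lambda>0$ and $g$ is any symmetric probability mass function on $\mathbb Z$.

*Assumption 4.* For each $\Delta$, we have $\theta_\Delta\to0$ and $n\theta_\Delta^2\to\infty$ as $n\to\infty$.

Assumption 1 covers two classes in any proportion ($r=1$) and any number of balanced classes (the vertices of a regular simplex). Homophily may vary with the lag and may change sign. Put $\delta=\max_\Delta g(\Delta)$. For the exponential profile $g\propto\gamma^{|\Delta|}$, this is $(1-\gamma)/(1+\gamma)$.

In the *random split*, each label is revealed independently with probability $\rho\in[0,1]$. The *chronological split* is the same, except that no label in $V_0$ is revealed. Let $\alpha^{\rm chr}_{n,T}$ be the Bayes accuracy at a node of $V_0$ under the chronological split. Let $\alpha^{\rm rand}_{n,T}$ be the Bayes accuracy under the random split at a uniform node whose own label is hidden. Model parameters are known.

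An inequality holds *in the limit* if it holds for the upper and lower limits as $n\to\infty$ and then $T\to\infty$.

### 3.3 Outline of Results

Let $\mathrm{Acc}(s)$ be the Bayes accuracy for $y$ given $\sqrt s\,y+Z$. Define
$$\phi(s)=\rho+\frac{1-\rho}{r}\,\mathbb E\big|\mathbb E[y\mid\sqrt s\,y+Z]\big|^2,\qquad \Phi(s)=\int_0^s\phi,$$
$$U(s)=\Phi(h+s)-\frac{s^2}{2\lambda},\qquad F(\lambda,h)=\max_{s\ge0}U(s).$$
The function $\phi$ is continuous and at most $1$, and it is strictly increasing when $\rho<1$. Critical points of $U$ solve $s=\lambda\phi(h+s)$. Write $s_{\rm rand}$ for a maximizer and $\underline s(\lambda)$ for the smallest critical point. None of these objects involves $g$.

Section 4 treats unrestricted classifiers, Section 5 message passing, and Section 6 examples. Complete proofs are in the appendix.

## 4 Bayes-Optimal Classification

### 4.1 The Law of the Newest Nodes

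**Definition 4.1.** *The number $s_{\rm new}\ge0$ is the unique solution of*
$$\boxed{\ \Phi(h+s_{\rm new})=\max_{s\ge0}\Big\{\Phi(h+s)-\frac{s^2}{2\lambda}\Big\}.\ }\tag{1}$$

**Theorem 4.1.** *For every profile $g$, in the limit,*
$$\mathrm{Acc}\big(h+(s_{\rm new}-\lambda\delta)_+\big)\le\alpha^{\rm chr}_{n,T}\le\mathrm{Acc}\big(h+s_{\rm new}+\lambda\delta\big).$$
*If $U$ has a unique maximizer, then $\alpha^{\rm rand}_{n,T}\to\mathrm{Acc}(h+s_{\rm rand})$. The same statements hold with accuracy replaced by the optimal expected value of any bounded reward.*

**Sketch of proof.** A node that receives signal $x$ from the graph adds $\Phi(h+x)$ to a normalized relative entropy. The average addition is $F$. Within a cohort, the first arrival adds the least and the last adds the most, and their signals differ by at most $\lambda\delta$. See Appendices A.1–A.4.

The random-split value is the familiar static one. It is included for comparison.

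### 4.2 Comparison with the Random Split

**Corollary 4.1.1.** *If $\rho<1$, then $s_{\rm new}<s_{\rm rand}/2$. Moreover,*
$$\Phi(h+s_{\rm new}(\lambda))=\Phi(h)+\frac12\int_0^\lambda\Big(\frac{s_{\rm rand}(\ell)}{\ell}\Big)^2d\ell .\tag{2}$$

*Proof.* For $s=s_{\rm rand}$, strict convexity gives $U(s)=\Phi(h+s)-\frac s2\phi(h+s)<\Phi(h+s/2)$. Equation (2) is the envelope theorem. ∎

Thus the random-split curve determines the chronological one. By (2), $s_{\rm new}$ is Lipschitz in $\lambda$ even where $s_{\rm rand}$ jumps. Such jumps occur for very unbalanced classes with weak side information (Barbier et al., 2018).

## 5 Message Passing

### 5.1 Local Classifiers

A $K$-layer GNN sees the radius-$K$ ball around a node, with its ages, features and revealed labels. Let $\alpha^{\rm loc}_{n,T,K}$ be the best accuracy of any function of this ball at a newest node, under the chronological split.

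**Definition 5.1.** *The number $s_{\rm loc}\ge0$ solves $\Phi(h+s_{\rm loc})=U(\underline s(\lambda))$.*

**Theorem 5.1.** *Suppose also that $d_\Delta\le n^{o(1)}$ for each $\Delta$, and put $\delta'=\lambda\delta/(2\phi(h))$. In the limit, followed by $K\to\infty$,*
$$\mathrm{Acc}\big(h+(s_{\rm loc}-\delta')_+\big)\le\alpha^{\rm loc}_{n,T,K}\le\mathrm{Acc}(h+s_{\rm loc}+\delta').$$

**Sketch of proof.** The signal increases with age, so after scaling it is a distribution function. The area under $\phi$ between the newest and oldest signals is then proportional to the probability that a symmetric variable is positive. See Appendix A.5.

When $U$ has a single critical point, $s_{\rm loc}=s_{\rm new}$.

### 5.2 The Cost of Invariance

IMPaCT aims to make the law of each layer's representation, given the label, independent of time. We ask what achieving this exactly would cost.

We work on the Poisson tree that describes the graph locally. A node with age $t$ and label $y$ has $\mathrm{Poisson}(d_{|t-t'|})$ children of each age $t'$. Their labels are independent, with law $P_Y(y')(1+\theta_{|t-t'|}\,y\cdot y')$. In this subsection $T=\infty$, $\theta_\Delta=\theta$ and $\rho=0$, so labels are not inputs.

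**Definition 5.2.** *A non-backtracking scheme computes $X_v^{(0)}$ from the age and feature of $v$. It computes $X_v^{(k+1)}$ from these and from the ages and values $X_u^{(k)}$ of the children of $v$. The maps are arbitrary. The scheme is invariant if, for every $k$, the law of $X_v^{(k)}$ given $y_v$ is the same at all ages.*

**Theorem 5.2.** *At every $\theta$ and depth $K$, an optimal invariant scheme for the newest nodes uses only the MMP neighborhoods, that is, children at least as old as their parents. As $\theta\to0$ and then $K\to\infty$, its accuracy tends to*
$$\mathrm{Acc}\big(h+\underline s(\lambda g_+)\big),\qquad g_+=\tfrac12(1+g(0)).$$
*Moreover, $\underline s(\lambda/2)<s_{\rm loc}$.*

**Sketch of proof.** Invariance makes an old node's message exactly as informative as a newest node's. The loss of half the neighbors therefore recurs at every layer. See Appendix A.6.

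Invariance of the output alone costs nothing. With an infinite history, apply the optimal local classifier at each $v$ to the nodes no newer than $v$.

## 6 Examples

### 6.1 Two Balanced Classes

Let $y=\pm1$ and $\rho=0$. Then $\mathrm{Acc}(s)=\mathbb P(Z\le\sqrt s)$ and $\phi(s)=\mathbb E\tanh(s+\sqrt sZ)=s-s^2+O(s^3)$. Also $\phi(s)<s$ for $s>0$.

**Below the threshold.** For $\lambda<1$ and $h\downarrow0$, all signals are $O(h)$ and $\Phi(s)\sim s^2/2$. Hence
$$h+s_{\rm rand}\sim\frac h{1-\lambda},\qquad h+s_{\rm new}\sim\frac h{\sqrt{1-\lambda}},\qquad h+\underline s(\lambda/2)\sim\frac h{1-\lambda/2}.$$
The middle factor is Sparre Andersen's generating function for a symmetric continuous walk to stay positive. Equation (1) is a nonlinear extension of it.

**Above the threshold.** Let $h\downarrow0$, and then take $\lambda=1+\varepsilon$ with $\varepsilon\downarrow0$. The maximizer tends to $0$, and $U(s)=\frac{\varepsilon}{2\lambda}s^2-\frac13s^3+O(s^4)$. Thus $F\sim\varepsilon^3/6$, and
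$$s_{\rm rand}\sim\varepsilon,\qquad s_{\rm new}\sim\varepsilon^{3/2}/\sqrt3 .$$
With fine timestamps, both splits have threshold $\lambda=1$. The advantage over guessing has order $\varepsilon^{1/2}$ in the random split and $\varepsilon^{3/4}$ in the chronological one. Invariant schemes stay at chance up to $\lambda=1/g_+$, which tends to $2$.

### 6.2 Bounded Degree

Consider the tree with real ages, two balanced classes, no features and fixed $\theta,\rho\in(0,1)$. Each node has $\mathrm{Poisson}(d)$ potential children at i.i.d. symmetric lags, and children of negative age are deleted. The root has age $0$ and a hidden label.

**Proposition 6.1.** *For all small $d>0$, the Bayes mean squared error at the root is strictly smaller for uniform lags than for Laplace lags.*

The difference first appears at order $d^4$. See Appendix A.7.

## 7 Conclusions

With large degrees and fine timestamps, the unavoidable cost of a chronological split depends on the total signal and not on its distribution over time lags. The same holds for the best local classifier and for the further cost of layerwise invariance.

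**Limitations.** The bounds are coarse when one lag carries much of the signal. We assume equal cohorts and a label symmetry that makes the signal a scalar. Theorem 5.2 concerns exact invariance of non-backtracking messages, so it does not bound methods such as PMP that align only moments. We report no experiments.

## References

Aizenman, Sims, Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.

Anonymous. IMPaCT GNN: Imposing invariance with message passing in chronological split temporal graphs. Manuscript.

Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

Baranwal, Fountoulakis, Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

Barbier, Dia, Macris, Krzakala, Zdeborová. Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537, 2018.

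Behne, Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

Deshpande, Abbe, Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

Frisch, Frisch. Non-LTE transfer. $\sqrt\epsilon$ revisited. *MNRAS*, 1975.

Guionnet, Ko, Krzakala, Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inf. Theory*, 1969.

Kudekar, Richardson, Urbanke. Wave-like solutions of general 1-D spatially coupled systems. *IEEE Trans. Inf. Theory*, 2015.

Lelarge, Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

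Lipowsky. Critical surface phenomena at first-order bulk transitions. *Phys. Rev. Lett.*, 1982.

Mossel, Xu. Density evolution in the degree-correlated stochastic block model. *COLT*, 2016.

Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue*, 2021.

Park, Park, Park. STAMP: Symmetric temporal averaging message passing for domain adaptation in chronologically split graphs. arXiv:2411.10957.

Payaró, Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.*, 1954.

## A Appendix

### A.1 Notation and Concentration

We work with the random split. Constants $C$ may depend on $T$, $P_Y$ and a bounded range of $(\lambda,h)$. We vary $\lambda$ by varying the $d_\Delta$ with the $\theta_\Delta$ fixed.

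Write $\langle\cdot\rangle$ for the posterior average, $\hat y_u=\langle y_u\rangle$, and $y^1,y^2$ for independent posterior samples. For $u\in V_t$, the symmetric matrix $\mathbb E\,\hat y_u\hat y_u^\top$ commutes with the group of Assumption 1. It therefore equals $m_tI$ for some $m_t\in[0,1]$. Put
$$R_t=\frac1n\sum_{u\in V_t}y_u^1(y_u^2)^\top .$$
Lowering $\lambda$ deletes edges at random, lowering $h$ adds noise, and removing a cohort discards data. None of these operations increases $m_t$ or a Bayes accuracy.

Let $P$ be the law of the data, $A_{uv}$ the edge indicators, $p_{uv}=d_\Delta/n$ and $\theta_{uv}=\theta_\Delta$. Define a product law $Q$ under which $A_{uv}\sim\mathrm{Bernoulli}(p_{uv})$, features are standard Gaussian, and revealed labels have their usual law. Set
$$\xi_{uv}=\theta_{uv}\frac{A_{uv}-p_{uv}}{1-p_{uv}},\qquad \kappa_{uv}=\mathbb E_Q\,\xi_{uv}^2=(1+o(1))\frac{\lambda g(t_u-t_v)}n .$$
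Given the labels, a pair contributes the factor $1+\xi_{uv}\,y_u\cdot y_v$ to the likelihood ratio. Let $\mathcal L=dP/dQ$ and
$$D_{n,T}=\frac2{rn}\,\mathrm{KL}(P\|Q).$$
For bounded deterministic $a_u,b_u$ and a fixed node $v$,
$$\mathbb E_Q\prod_u(1+\xi_{uv}a_u)(1+\xi_{uv}b_u)=\prod_u(1+\kappa_{uv}a_ub_u)=e^{\sum_u\kappa_{uv}a_ub_u}+o(1).\tag{3}$$

We use three standard facts about bounded signals in Gaussian noise, applied conditionally on the other data. Matrix norms are Frobenius norms.

- **(G1)** $\partial_h\mathrm{KL}(P\|Q)=\frac12\sum_u\mathbb E|\hat y_u|^2$ (Guo et al., 2005).
- **(G2)** $\partial_h\sum_u\mathbb E|\hat y_u|^2=\sum_{u,v}\mathbb E\|\mathrm{Cov}(y_u,y_v\mid\text{data})\|^2$ (Payaró & Palomar, 2009).
- **(G3)** If $dW=a\,d\tau+dB$ and $\hat a(\tau)$ is the posterior mean of $a$ at time $\tau$, the log-likelihood ratio against Wiener measure is $\int\hat a\cdot d\tilde B+\frac12\int|\hat a|^2d\tau$. Here $\tilde B$ is a Brownian motion for the observed filtration (Kailath, 1969).

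**Lemma A.1.** *For every $H$, $\ \int_0^H\!\int_0^H\mathbb E\langle\|R_t-m_tI\|^2\rangle\,dh\,d\lambda\to0$.*

*Proof.* **Posterior fluctuations.** We have
$$\langle\|R_t-\langle R_t\rangle\|^2\rangle=\frac1{n^2}\sum_{u,v\in V_t}\big(\langle y_u\cdot y_v\rangle^2-(\hat y_u\cdot\hat y_v)^2\big)\le\frac C{n^2}\sum_{u,v}\|\mathrm{Cov}(y_u,y_v\mid\text{data})\|.$$
By (G2) and Cauchy–Schwarz, the expectation has $h$-integral $O(n^{-1/2})$.

**A variance bound.** Fix a unit vector $w$ and $\epsilon\in[0,1]$. For $u\in V_t$, also observe $dW_u=w\cdot y_u\,d\tau+dB_u$ on $[0,\epsilon]$. Let $\mathcal L_\epsilon$ be the enlarged likelihood ratio, with $W$ Brownian under $Q$. We claim that
$$\mathrm{Var}\log\mathcal L_\epsilon\le Cn.\tag{4}$$
Generate the data from one independent variable per node (its label, reveal indicator and noises) and one uniform variable per pair. The Efron–Stein inequality gives $\mathrm{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on variable $i$.

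For a pair, obtain $f_i$ by setting $A_{uv}=0$. This changes $f$ by $O(|\theta_{uv}|)$ with probability $O(p_{uv})$, so pairs contribute $O(n)$ in total.

For a node, obtain $f_i$ by deleting it. Then $f-f_i=\log\Lambda$, where $\Lambda$ is the conditional likelihood ratio of its observations given the remaining data. Jensen's inequality and (3) give $\mathbb E_Q\Lambda^2\le C$ for every value of the remaining data. Since $\Lambda\log^2\Lambda\le C(1+\Lambda^2)$, we get $\mathbb E\log^2\Lambda\le C$. This proves (4).

**Fluctuations of $\langle R_t\rangle$.** Let $\hat a_u(\tau)$ be the posterior mean of $w\cdot y_u$ at time $\tau$. The enlarged data are less informative than the model with feature strength $h+\epsilon$. Hence
$$\mathbb E(\hat a_u(\tau)-\hat a_u(0))^2\le m_t(h+\epsilon)-m_t(h)=:\omega(h).$$
Also $w^\top\langle R_t\rangle w=\frac1n\sum_{u\in V_t}\hat a_u(0)^2$. By (G3), this differs from $\frac2{\epsilon n}\log(\mathcal L_\epsilon/\mathcal L_0)$ by a variable with second moment at most $C\omega(h)+C/(\epsilon n)$. Together with (4),
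$$\mathrm{Var}\big(w^\top\langle R_t\rangle w\big)\le C\omega(h)+C/(\epsilon^2n).$$
Now $\int_0^H\omega\le\epsilon$. Take $\epsilon=n^{-1/3}$. Finitely many $w$ determine the symmetric matrix $\langle R_t\rangle$, whose mean is $m_tI$. All bounds are uniform in $\lambda\le H$. ∎

By monotonicity, Helly selection and Lemma A.1, every sequence of values of $n$ has a subsequence with the following property. For almost every $(\lambda,h)$, all $T$ and all $t<T$, the number $m_t$ converges to a limit $m_t^T$, and $R_t\to m_t^TI$ in $L^2$. Call these points *good*. We work along such a subsequence.

### A.2 Adding One Node

Attach an extra node $v$ of age $a\in\mathbb Z$ to the $T$ cohorts. Let $\beta_{n,T}(a)$ be its Bayes accuracy with its own label hidden.

For a set $S$ of nodes, let $O_{v,S}$ consist of the feature of $v$, its possibly revealed label, and its edge indicators to $S$. By the chain rule, adding $v$ to $S$ increases the relative entropy by
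$$\iota(v\mid S)=\mathbb E\,\mathrm{KL}\big(P(O_{v,S}\mid\text{data on }S)\,\big\|\,Q(O_{v,S})\big).$$
This quantity is monotone:
$$S\subset S'\ \Longrightarrow\ \iota(v\mid S)\le\iota(v\mid S').\tag{5}$$
Indeed, dropping the edges to $S'\setminus S$ cannot increase the divergence. By convexity, neither can averaging out the additional conditioning.

**Lemma A.2.** *Put $x_a^T=\lambda\sum_{t=0}^{T-1}g(a-t)\,m_t^T$. At a good point,*
$$\beta_{n,T}(a)\to\mathrm{Acc}(h+x_a^T),\qquad \tfrac2r\,\iota(v\mid V_0\cup\dots\cup V_{T-1})\to\Phi(h+x_a^T).$$

*Proof.* Write $x=x_a^T$, $\xi_u=\xi_{uv}$ and $\kappa_u=\kappa_{uv}$. Let $\mathbb E_0$ draw the old data from $P$ and the observations of $v$ from $Q$. Given $y_v=y$, the likelihood ratio of the new edges is $L(y)$ below. We compare it with $\tilde L(y)$:
$$L(y)=\Big\langle\prod_u(1+\xi_u\,y\cdot y_u)\Big\rangle,\qquad \tilde L(y)=\prod_u(1+\xi_u\,y\cdot\hat y_u).$$
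Expand $\mathbb E_0(L-\tilde L)^2$ using (3). The three exponents are $\sum_u\kappa_u(y\cdot y_u^1)(y\cdot y_u^2)$ and its averages over one or both posterior samples. They are bounded, and they tend to $x|y|^2$ in $L^2$ because the point is good. Hence $\mathbb E_0(L-\tilde L)^2\to0$.

Next, $\max_u|\xi_u|\to0$ and $\sum_u\kappa_u\hat y_u\hat y_u^\top\to xI$ in probability. Apply Lindeberg's theorem conditionally on the old data and expand the logarithm to second order. Jointly in $y$, this gives
$$L(y)\Rightarrow\exp\big(\sqrt x\,y\cdot Z-x|y|^2/2\big).$$
Multiply $L(y)$ by the independent likelihood ratio of the feature, and call the result $L'(y)$. This vector is bounded in $L^2$. It converges in law to the likelihood-ratio vector of a Gaussian observation of strength $h+x$.

The accuracy is $\mathbb E_0\max_yP_Y(y)L'(y)$. The increment is $\mathbb E_0\Lambda\log\Lambda$ with $\Lambda=\sum_y\pi(y)L'(y)$, where $\pi$ is $P_Y$ or the point mass at the revealed label. Both converge by uniform integrability. By (G1) for a single node, the limiting increment is $\frac r2\Phi(h+x)$.

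The optimal value of any bounded reward is also the expectation of a Lipschitz function of $L'$, so it converges in the same way. ∎

### A.3 Information per Cohort

Any block of consecutive cohorts is a copy of a shorter model. So $m_t^T$ is nondecreasing in the number $t$ of newer cohorts and in the number $T-1-t$ of older ones. Thus $\bar m_t=\lim_Tm_t^T$ exists and increases with $t$ to a limit $\bar m_\infty$. Moreover, $m_t^T\to\bar m_\infty$ whenever both $t$ and $T-t$ diverge.

**Lemma A.3.** *Along the subsequence, $D_{n,T}$ converges to a limit $D_T$, and $D_T/T\to F$. Also $\bar m_\infty=\partial_hF$ almost everywhere.*

*Proof.* By (G1), $\partial_hD_{n,T}=\sum_tm_t$ and $D_{n,T}(0,h)=T\Phi(h)$.

For the $\lambda$-derivative, fix a pair and abbreviate $p=p_{uv}$, $\theta=\theta_{uv}$. Let $b$ be the posterior mean of $y_u\cdot y_v$ given everything except $A_{uv}$. Its law does not depend on $p$, and $b=\langle y_u\cdot y_v\rangle+O(|\theta|)$. Put $\eta(z)=(1+z)\log(1+z)-z$. By the chain rule, the only part of $\mathrm{KL}(P\|Q)$ that depends on $p$ is
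$$\mathbb E\Big[p\,\eta(\theta b)+(1-p)\,\eta\Big(\frac{-p\theta b}{1-p}\Big)\Big].$$
Applying $p\,\partial_p$ gives $\frac12p\theta^2(\mathbb Eb^2+o(1))$. Summing over pairs,
$$\partial_\lambda D_{n,T}=\frac1{2r}\sum_{t,t'}g(t-t')\,\mathbb E\langle\operatorname{tr}R_t^\top R_{t'}\rangle+o(1).$$
At good points this tends to $\frac12\sum_{t,t'}g(t-t')m_t^Tm_{t'}^T$.

The gradients are locally bounded and converge almost everywhere, so $D_{n,T}\to D_T$ locally uniformly. For the same reason, $D_T/T$ converges to a Lipschitz function $f$. It is convex in $h$ and satisfies $f_h=\bar m_\infty$ and $f_\lambda=\bar m_\infty^2/2$ almost everywhere. Hence
$$f_\lambda=\tfrac12f_h^2\ \text{ a.e.},\qquad f(0,h)=\Phi(h).\tag{6}$$

The function $F$ is also Lipschitz and convex in $h$. By the envelope theorem, $F_h=s_{\rm rand}/\lambda$ and $F_\lambda=s_{\rm rand}^2/(2\lambda^2)$ almost everywhere. Since $0\le F-\Phi(h)\le\lambda/2$, it too satisfies (6).

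Put $w=|f-F|$ and $c=(f_h+F_h)/2$. Then $w_\lambda=c\,w_h$ almost everywhere, and $c\in[0,1]$ is nondecreasing in $h$. For $N(\lambda)=\int_0^\infty we^{-h}dh$, integration by parts in $h$ gives, for almost every $\lambda$,
$$N'=-c(\lambda,0+)\,w(\lambda,0)-\int we^{-h}\,dc+\int c\,we^{-h}\,dh\le N.$$
Since $N(0)=0$, we conclude that $f=F$. ∎

### A.4 Proof of Theorem 4.1

**Good points.** Pass from $T$ cohorts to $T+1$ by adding the newest nodes one at a time. By (5), each increment is at least that of a node of age $-1$ attached to the $T$ old cohorts. It is at most that of an extra node of age $0$ attached to all $T+1$ cohorts. Lemma A.2 gives
$$\Phi(h+x_{-1}^T)\le D_{T+1}-D_T\le\Phi(h+x_0^{T+1}).$$
As $T\to\infty$, $x_a^T\to x_a:=\lambda\sum_{t\ge0}g(a-t)\bar m_t$. Average over $T$ and use Lemma A.3 to obtain $\Phi(h+x_{-1})\le F\le\Phi(h+x_0)$. That is,
$$x_{-1}\le s_{\rm new}\le x_0.\tag{7}$$
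With $\bar m_{-1}=0$, summation by parts and monotonicity give
$$x_0-x_{-1}=\lambda\sum_{t\ge0}g(t)(\bar m_t-\bar m_{t-1})\le\lambda\delta.\tag{8}$$
A test node can only lose by ignoring the rest of its cohort. It can only gain from additional nodes and labels. Therefore
$$\beta_{n,T-1}(-1)\le\alpha^{\rm chr}_{n,T}\le\beta_{n,T}(0).\tag{9}$$
By Lemma A.2, (7) and (8), the two outer terms of (9) satisfy the claimed bounds at good points, along the subsequence.

**All points and the full sequence.** Fix $(\lambda,h)$, and let $B_{n,T}$ be either outer term of (9). It is nondecreasing in $T$, $\lambda$ and $h$.

Suppose $\lim_T\limsup_nB_{n,T}>c$. Then along some sequence of $n$ we have $B_{n,T}>c$ for one value of $T$, and hence for all larger values.

Suppose instead that $\lim_T\liminf_nB_{n,T}<c$. Choose $n_j\uparrow\infty$ with $B_{n_j,j}<c$. Then $B_{n_j,T}<c$ for all $j\ge T$.

So any violation of the theorem persists along a single sequence. Extract from it a subsequence as in A.1. Good points approach $(\lambda,h)$ from above and from below in both coordinates. Monotonicity, with continuity of $s_{\rm new}$ and $\mathrm{Acc}$, gives a contradiction.

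**The random split.** Let $\beta'$ be $\beta$ with one node removed from every cohort. The lemmas apply equally to that model. For $T>2J$,
$$(1-2J/T)\,\beta'_{n,2J+1}(J)\le\alpha^{\rm rand}_{n,T}\le\beta_{n,2T+1}(T).$$
At almost every point, $x_J^{2J+1}\to\lambda\bar m_\infty=\lambda F_h=s_{\rm rand}$. The preceding argument applies to these two monotone arrays. Where the maximizer is unique, maximizers at nearby parameters converge to it, which proves the claim. ∎

### A.5 Proof of Theorem 5.1

**The recursion.** The radius-$K$ ball has expected size $n^{o(1)}$. The usual breadth-first exploration therefore couples it to the Poisson tree of Section 5.2, with ages below $T$, with probability $1-o(1)$.

First reveal labels at rate $\rho$ at all ages, except at the root. Take as reference the law under which the root's children have labels drawn from $P_Y$. Given root label $y$, the likelihood ratio of their subtrees is $\prod_u(1+\theta_u\,y\cdot\hat y_u)$, where $\hat y_u$ is computed from the subtree of $u$. Under the reference law the $\hat y_u$ are independent, bounded and centered, with scalar covariance. The product is bounded in $L^2$.

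The central limit theorem for Poisson sums, used as in Lemma A.2, shows by induction that the graph signal at depth $k$ converges to
$$x_t^{(0)}=0,\qquad x_t^{(k+1)}=\lambda\sum_{t'=0}^{T-1}g(t-t')\,\phi\big(h+x_{t'}^{(k)}\big).\tag{10}$$
These numbers increase with $T$ and $k$. Their limits, which we now denote by $x_t$ for $t\in\mathbb Z$, satisfy
$$x=\lambda\,g*m,\qquad m_t=\phi(h+x_t)\mathbf 1_{t\ge0}.$$
At $T=\infty$, induction shows that each iterate is nondecreasing in $t$ and at most $s:=\underline s(\lambda)$. The limit of $x_t$ as $t\to\infty$ is a critical point of $U$, so it equals $s$.

Pruning the other newest nodes, or revealing their labels at rate $\rho$, places the limiting chronological accuracy between $\mathrm{Acc}(h+x_{-1})$ and $\mathrm{Acc}(h+x_0)$.

**The boundary value.** Let $\tau,\tau'$ be independent with $\mathbb P(\tau\le t)=\mathbb P(\tau'\le t)=\lambda m_t/s$. Let $\zeta\sim g$ be independent of both. Then $x_t=s\,\mathbb P(\tau'+\zeta\le t)$.

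For any $z\in[x_{-1},x_0]$, monotonicity of $\phi$ and $m_{-1}=0$ give
$$\sum_tm_{t-1}(x_t-x_{t-1})\le\Phi(h+s)-\Phi(h+z)\le\sum_tm_t(x_t-x_{t-1}).$$
The left side equals $\frac{s^2}\lambda\mathbb P(\tau<\tau'+\zeta)$, and the right side equals $\frac{s^2}\lambda\mathbb P(\tau\le\tau'+\zeta)$. The variable $\tau'+\zeta-\tau$ is symmetric, and its atom at zero is at most $\delta$. Both probabilities are therefore within $\delta/2$ of $1/2$. Since $s\le\lambda$,
$$|\Phi(h+z)-U(s)|\le\lambda\delta/2 .$$
Finally, $\Phi'\ge\phi(h)$ on $[h,\infty)$, so $|z-s_{\rm loc}|\le\delta'$. ∎

### A.6 Proof of Theorem 5.2

Let $\mathcal T_v^{(k)}$ be the depth-$k$ tree below $v$ that keeps only children at least as old as their parents, marked with lags and features. Its law given $y_v$ does not depend on the age of $v$. So $X_v^{(k)}=\mathcal T_v^{(k)}$ is an invariant scheme.

Now take any invariant scheme. We claim that there is a randomized map $\Gamma_k$ such that $\Gamma_k(\mathcal T_v^{(k)})$ and $X_v^{(k)}$ have the same law given $y_v$. By invariance it suffices to consider $v$ of age $0$.

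For $k=0$, use the scheme's map at age $0$. For the inductive step, note that all children of $v$ are kept. Given their ages and labels, their values $X_u^{(k)}$ are independent, with laws that depend only on the labels. Simulate these values by applying $\Gamma_k$ independently to the trees $\mathcal T_u^{(k)}$, and then apply the update at age $0$. This proves the claim, so no invariant scheme beats the Bayes rule based on $\mathcal T_v^{(K)}$.

On that tree, (10) becomes $x^{(k+1)}=\lambda g_+\phi(h+x^{(k)})$, which increases to $\underline s(\lambda g_+)$.

For the last assertion, put $u=\underline s(\lambda/2)>0$. If $s<2u$, then $\lambda\phi(h+s)\ge\lambda\phi(h+s/2)>s$. Hence $2u\le\underline s(\lambda)$. Since $U$ increases on $[0,\underline s(\lambda)]$,
$$\Phi(h+s_{\rm loc})\ge U(2u)=\Phi(h+2u)-u\,\phi(h+u)>\Phi(h+u).\qquad∎$$

### A.7 Proof of Proposition 6.1

For a finite rooted tree $S$, let $M(S)$ be the expected squared posterior mean of the root label. The mean squared error is $1-M(S)$. Define $w$ recursively by $M(S)=\sum_{S'\subseteq S}w(S')$, summing over subtrees that contain the root.

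Let $p(S)$ be the probability that the walk indexed by $S$, started at $0$, is positive at all other vertices. The random tree $\mathcal T$ contains $d^{|S|-1}p(S)/|\mathrm{Aut}\,S|$ rooted copies of $S$ on average. Also $\mathbb E\big[|\mathcal T|^4\mathbf 1_{|\mathcal T|\ge6}\big]=O(d^5)$. Therefore
$$\mathbb EM(\mathcal T)=\sum_{|S|\le5}\frac{d^{|S|-1}p(S)\,w(S)}{|\mathrm{Aut}\,S|}+O(d^5).$$

The probability $p(S)$ factors over the branches at the root. It does not depend on the lag law for paths, by Sparre Andersen's theorem. Nor does it for a star rooted at a leaf, where it equals $\int_{1/2}^1z^j\,dz$ with $j$ the number of other leaves.

This leaves the tree with edges $12,23,34,35$, rooted at vertex $1$ or at vertex $4$. Write $p_1,p_4$ and $w_1,w_4$ for the corresponding values. Exactly one vertex carries the minimum of the walk, so $p$ sums to $1$ over the five choices of root. Hence $p_1+2p_4$ does not depend on the lag law. The two automorphism groups have orders $2$ and $1$. Changing the lag law therefore changes $\mathbb EM$ by
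$$\tfrac12d^4\,(w_1-w_4)\times(\text{change in }p_1)+O(d^5).$$

If $G$ is the distribution function of the lags $\zeta_i$, then
$$p_1=\mathbb E\big[\mathbf 1\{\zeta_1>0,\ \zeta_1+\zeta_2>0\}\,G(\zeta_1+\zeta_2)^2\big].$$
For uniform and Laplace lags respectively, this equals
$$\int_0^1\frac{(1+z)^2}{16}\,dz+\frac18=\frac{78}{288},\qquad \int_0^\infty\frac{(z+\frac12)e^{-z}}4\Big(1-\frac{e^{-z}}2\Big)^2dz=\frac{77}{288}.$$

Each $w_i$ is the second difference of $M$ in the two non-root leaves. A pattern of revealed labels contributes only if both leaves are revealed and vertices $2$ and $3$ are hidden. Two independent noisy copies of a uniform bit, with squared correlations $a$ and $b$, give expected squared posterior mean $a+b-J(a,b)$, where
$$J(a,b)=\frac{ab\,(2-a-b)}{1-ab}.$$
Apply this at vertex $3$ and multiply by $\theta^2$ for each edge from there to the root:
$$w_1-w_4=\rho^2(1-\rho)^2\big[\theta^2J(\theta^2,\theta^4)-\theta^4J(\theta^2,\theta^2)\big]=\frac{\rho^2(1-\rho)^2\,\theta^{10}(1-\theta^2)}{(1+\theta^2)(1+\theta^2+\theta^4)}>0 .$$
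So for small $d$, uniform lags give a strictly larger $\mathbb EM$ and hence a strictly smaller error. ∎
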